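\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{Th}{Theorem}
\newtheorem{Lem}{Lemma}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\trans}{^{\mathrm T}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}

\title{Transplant benefit under unmeasured confounding:\\ identification and minimax rates in an index model\\ with proportional transplant intensity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Registry estimates of the life gained from a kidney transplant are hard to read causally, because unrecorded health affects both who is transplanted and who survives. We show that an index restriction, of the kind used in mean residual life regression, can remove this obstacle. We assume that a patient's latent history depends on the covariates only through an unknown index, that the transplant intensity is an unknown covariate factor times a hidden stochastic process, and that follow-up is complete. The dependence between the hidden process and the death times is not modeled. If the covariate factor varies continuously given the index, and the initial death and transplant rates are nondegenerate, then the mean residual life without a transplant and the mean gain among recipients are identified. No instrument has to be named in advance. We then find the minimax rates for a single index, a log-linear covariate factor, continuous covariates, administrative censoring and H\"older smoothness $s>1$. When the hidden process is bounded, the patient-specific quantities can be estimated at the rate $n^{-s/(2s+1)}$, which is optimal even with no confounding and a known index. The average gain loses a subpolynomial factor relative to $n^{-1/2}$, and we determine the leading constant in its exponent. Under exponential tails the rates are governed by a harmonic measure. In contrast, the gain among all candidates at a prescribed waiting time has no polynomial rate.
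\end{abstract}

\noindent{\it Keywords:} Mean residual life; kidney transplant; unmeasured confounding; index model; minimax rate.

\section{Introduction}

Patients with end stage renal disease who receive a kidney live longer, on average, than those who remain on dialysis (Wolfe et al., 1999). Kidneys are scarce, so the size of the gain matters, and life-years from transplant have been proposed as a basis for allocation (Wolfe et al., 2008). The gain must be estimated from registries, in which transplantation is far from random. A candidate who deteriorates is passed over, and much of the deterioration is never recorded. Those who remain on the list may then say little about how the recipients would have fared without a transplant.

Zhao, Ma, Lin and Li (2023) measure the gain by the difference between the mean residual lives with and without a transplant. In their model both hazards are unspecified functions of a common index $\beta\trans X$, and a single index is selected for the U.S. registry. Their purpose is to find the patients who would benefit most. They caution, however, that a causal reading requires all confounders, and that their analysis lacks one as important as age. The difficulty is basic: transplantation censors death on the list, and under dependent censoring a survival distribution is not identified without further assumptions (Tsiatis, 1975).

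Several such assumptions have been studied. Heckman and Honor\'e (1989) identify competing risks through regressors. Abbring and van den Berg (2003) identify the effect of a treatment started at a random time when both durations have mixed proportional hazards with frailties fixed over time; theirs is the closest model to ours. Heckman and Navarro (2007) use regressors with large support. Beyhum et al. (2022) use an instrument, rank invariance and completeness, and estimate a parametric structural function. Hiabu, Lo and Wilke (2023) and Tedesco (2026) combine exclusion restrictions with Archimedean copulas, and Shih, Lo and Wilke (2026) study index regression under dependent censoring. For kidneys, Agarwal, Hodgson and Somaini (2020) use recorded offers and a measure of scarcity as instruments. We know of no result that gives optimal rates for the gain when the outcome is unmodeled, the confounder changes over time, and the instrument is unknown and has bounded range.

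We give such a result. Suppose that kidneys are offered at a rate $r(X)$ and are accepted according to a hidden process, and that the patient's latent history depends on $X$ only through an index. Directions of $X$ that change $r(X)$ but not the index are then instruments. They can be found from the data, because no selection has yet occurred at the start of follow-up. Every mean outcome is an analytic function of the offer rate, and life without a transplant is its value at rate zero. This gives identification (Theorem~\ref{th:id}). It also shows that, under our assumptions, if the waiting-list hazard obeys the model of Zhao et al. and $r(X)$ varies continuously given their index, then their mean residual life without a transplant is already causal.

Analytic continuation is unstable, so one might expect this identification to be of little statistical use. Our main result shows otherwise (Theorems~\ref{th:up} and~\ref{th:low}). Take a single index, a log-linear $r$ and the regularity conditions of Section~\ref{sec:asym}. If the hidden process is bounded, the gain for a recipient with given covariates can be estimated at the rate $n^{-s/(2s+1)}$ of ordinary one-dimensional regression (Stone, 1980), without even a logarithmic loss. The reason is that the components which extrapolation amplifies most also vary least with the index, so they can be smoothed with wider bandwidths. For the average gain, and for hidden processes with exponential tails, we determine the cost of confounding.

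Several ingredients are borrowed. Identification at the start of follow-up goes back to Elbers and Ridder (1982), and Arellano and Bonhomme (2017) use analyticity in place of large support. Entner, Hoyer and Spirtes (2013) infer the absence of confounding from a conditional independence. The conditioning of analytic extrapolation is studied by Demanet and Townsend (2019), Trefethen (2020) and Brown and Grabovsky (2024), and Gaillac and Gautier (2022) use such extrapolation for random coefficients. Our estimator draws on gradient averaging (Hristache, Juditsky and Spokoiny, 2001) and on the multilevel construction of Smolyak (1963). One lower bound uses Chebyshev polynomials in the spirit of Wu and Yang (2019).

Section~\ref{sec:model} gives the model and the identification result. Section~\ref{sec:est} constructs the estimator, Section~\ref{sec:asym} states its properties, and Section~\ref{sec:disc} discusses limitations. All proofs are in the Supplement.

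\section{Index regression of mean residual life with hidden confounding}\label{sec:model}

Time is measured from waitlisting, and $X\in\mathbb R^p$ holds the baseline covariates. Let $T_N$ be the death time without a transplant and $T_w$ the death time with a transplant at $w$. We have $T_w=T_N$ if $w\ge T_N$, and $T_w>w$ otherwise. Let $a(t)\ge0$ be an unobserved acceptance process with $A(t)=\int_0^ta(u)\,du<\infty$. The latent history is $H=\{T_N,(T_w)_{w\ge0},a(\cdot)\}$, and its processes are jointly measurable. With $W\le\infty$ the transplant time, the model is
\begin{align}
&H\text{ is independent of }X\text{ given }V=\beta\trans X,\label{eq:index}\\
&\pr(W>t\mid X,H)=\exp\{-r(X)A(t)\}.\label{eq:prop}
\end{align}
The $p\times d$ matrix $\beta$, of rank $d<p$, and the supply function $r>0$ are unknown.

Equation (\ref{eq:prop}) holds if offers form a Poisson process of rate $r(X)$, independent of $H$ given $X$, and an offer at $t$ is accepted with probability $a(t)$. Offers need not be recorded, and we do not require $a\le1$. The process $a$ may follow a hidden illness, vanish during inactive periods, or depend on the patient's own gain.

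Write $T=T_W$, $D=I(W<T_N)$ and $O=(T,D,DW)$, with $DW=0$ when $D=0$. The censoring time $C$ is independent of $(H,W)$ given $X$, and $G(t\mid X)=\pr(C\ge t\mid X)$. We observe $X$, $Z=\min(T,C)$, $\Delta=I(T\le C)$, and $W$ if $W<Z$. As in Zhao et al., follow-up is complete: all death times are at most $\tau<\infty$, and $G(\tau\mid X)>0$. If deaths can occur later, the results apply to lifetimes restricted at $\tau$.

The causal mean residual lives are
\[
m_N(t,v)=E(T_N-t\mid T_N>t,V=v),\qquad m_T(t-w,v,w)=E(T_w-t\mid T_w>t,V=v),
\]
for $w\le t$. The gain among recipients is $\Gamma(x)=E(T-T_N\mid D=1,X=x)$, the expected life added by a kidney that goes to a patient with covariates $x$.

For a bounded function $\psi$ of $O$, define its \emph{supply curve}
\begin{equation}\label{eq:Phi}
\Phi_\psi(v,z)=E\Big\{\psi(T_N,0,0)e^{-zA(T_N)}+\int_0^{T_N}\psi(T_w,1,w)\,z\,a(w)e^{-zA(w)}dw\Bigm|V=v\Big\}.
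\end{equation}
For $z\ge0$ this is the mean of $\psi(O)$ if the supply is set to $z$. In particular,
\begin{equation}\label{eq:link}
E\{\Delta\psi(O)/G(Z\mid X)\mid X\}=\Phi_\psi\{V,r(X)\}.
\end{equation}
Let $\Phi_1,\dots,\Phi_4$ be the curves of $(T-t)^+$, $I(T>t)$, $T$ and $D$. Since $T=T_N$ when $D=0$,
\begin{equation}\label{eq:targets}
m_N(t,v)=\frac{\Phi_1(v,0)}{\Phi_2(v,0)},\qquad
\Gamma(x)=\frac{\Phi_3\{v,r(x)\}-\Phi_3(v,0)}{\Phi_4\{v,r(x)\}},\qquad v=\beta\trans x.
\end{equation}

Identification uses three conditions.
\begin{enumerate}[label=I\arabic*]
\item ({\it initial mortality}) $X$ takes values in an open set $\mathcal X$, on which it has a positive density. For $v\in\beta\trans\mathcal X$, as $t\downarrow0$,
\[
t^{-1}\pr(T_N\le t\mid V=v)\to\lambda_0(v),\qquad t^{-1}E[\min\{A(T_N),1\}I(T_N\le t)\mid V=v]\to0 .
\]
The function $\lambda_0$ is continuously differentiable and its gradients span $\mathbb R^d$.
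\item ({\it initial acceptance}) Given $V$, $A(t)/t$ converges in $L^1$ as $t\downarrow0$ to a limit with mean $\bar a(V)\in(0,\infty)$.
\item ({\it variation in supply}) The conditional law of $r(X)$ given $V$ has no atoms.
\end{enumerate}
The second limit in I1 follows from the first when $a$ is bounded. For $r(x)=\exp(\alpha\trans x)$, I3 says that $\alpha$ is not in the column space of $\beta$. The supply may be confined to a short interval far from zero.

\begin{Th}\label{th:id}
Consider the models of this section that satisfy I1--I3.
\begin{enumerate}[label=(\alph*)]
\item The observed law determines the column space of $\beta$. For almost every $x$, it determines the law of $O$ given $X=x$ when the supply is multiplied by any nonnegative factor. Hence it determines $m_N$ and $\Gamma$.
\item In the submodel $a(t)=a_0(t,V)U$, with $a_0$ a nonrandom function and $U>0$, it also determines $m_T(\cdot,v,w)$, for almost every $(v,w)$ at which transplants have positive density.
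\item Suppose that the observed hazard of death on the list depends on $X$ only through $B\trans X$, for some matrix $B$, and that $r(X)$ has no atoms given $B\trans X$. Then the mean residual life computed from this hazard is $m_N$. If the submodel in (b) holds, and the observed post-transplant hazard also depends on $X$ only through $B\trans X$, then the mean residual life computed from it is $m_T$, for $(v,w)$ as in (b).
\end{enumerate}
\end{Th}

Some restriction is needed in (b), since $T_w$ never enters the data for a patient with $a(w)=0$. The hazards in (c) are those postulated by Zhao et al. Under (\ref{eq:index}), (\ref{eq:prop}) and I1--I3, confounding can thus bias the waiting-list hazard only by making it depend on the supply.

\section{A minimax optimal estimator}\label{sec:est}

From now on $d=1$ and $r$ is log-linear. Split $X$ into its first component $X_1$ and the rest $X_l$, and write
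\[
V=X_1+\beta\trans X_l,\qquad R=r(X)=\exp(\alpha\trans X_l),\qquad\theta=(\beta,\alpha)\in\mathbb R^{2p-2}.
\]
Omitting $X_1$ from $r$ loses nothing, because a function of $V$ can be absorbed into $a$. Fix a ball $\cB$ with center $x^\circ$ in the support of $X$, and a compact rectangle $\cI\times\cJ$ in the support of $(V,R)$, where $\cJ=[r_0,r_1]$ and $0<r_0<r_1$. Fix $t<\tau$ and a covariate profile $x$, with index $v$ and supply $r$. We estimate $m_N(t,v)$, $\Gamma(x)$ and the average gain
\[
\bar\Gamma=E(T-T_N\mid D=1,V\in\cI).
\]
The construction uses a smoothness order $s>1$ and constants $L,\kappa>0$, whose roles are specified in Section~\ref{sec:asym}.

Divide the $n$ independent patients into two halves. Censoring is taken to be administrative, and $\wh G$ is the empirical version of $G$ from the first half. The response for $\psi$ is $Y(\psi)=\Delta\psi(O)/\wh G(Z)$. Undefined quantities are set to zero. Put
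\[
t_n=e^{-(\log n)^{3/5}},\qquad k_n=\lceil(\log n)^{2/5}\rceil,\qquad\eta_n=n^{-1/2}e^{(\log n)^{2/3}},\qquad b=\min(s,2)-1 .
\]

First, we form a pilot estimator of $\theta$ from the early events in the first half. Let
\[
Y^{(1)}=t_n^{-1}Y\{I(D=0,T\le t_n)\},\qquad Y^{(2)}=t_n^{-1}Y\{I(D=1,W\le t_n)\}.
\]
Regress $Y^{(j)}$ on $(1,X-x^\circ)$ by least squares among the patients with $|X-x^\circ|\le t_n$. Let $\wh\mu_j$ be the intercept, $\wh d_{j1}$ the slope for $X_1$ and $\wh d_{jl}$ the slopes for $X_l$. The pilot $\wt\theta$ has components
\[
\wt\beta=\wh d_{1l}/\wh d_{11},\qquad\wt\alpha=(\wh d_{2l}-\wt\beta\,\wh d_{21})/\wh\mu_2 .
\]

Second, we refine the pilot on the same half. For a candidate $\theta'=(\beta',\alpha')$, let $v'(\cdot)$ and $R'$ be the corresponding index and supply. Consider the patients with
\[
|X_l-x_l^\circ|\le c_1,\qquad|v'(X)-v'(x^\circ)|\le c_1,
\]
where $c_1$ is the radius of $\cB$ divided by $L+4$. Cut this region into $\lceil n^{1/2}\rceil$ strips of equal width in $v'$. In each strip regress both $Y^{(1)}$ and $Y^{(2)}/R'$ on
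\begin{equation}\label{eq:reg}
(X_l,\,1,\,R',\dots,R'^{\,k_n}).
\end{equation}
Let $S(\theta')$ stack the two coefficient vectors of $X_l$, averaged over the strips. The polynomial terms absorb the selection that has occurred by time $t_n$, so $S$ nearly vanishes at the truth. Let $\wh\theta$ minimize $|S|$ over the points of the lattice $n^{-1}\mathbb Z^{2p-2}$ within $t_n^{b/2}$ of $\wt\theta$.

Third, we estimate the supply curves on the observed range. Divide $\cI\times\cJ$ into a grid of equal cells with sides of order $\eta_n$. On each cell, let $\wh\Phi_\psi$ be the mean of $Y(\psi)$ over the patients of the second half whose $(\wh V,\wh R)$, computed from $\wh\theta$, falls in that cell.

Finally, we extrapolate. We consider two classes of functions that are real on the real axis:
\begin{align*}
\cF_{\rm bd}&=\{F\text{ entire}:|F(z)|\le Le^{L|z|}\},\\
\cF_{\rm exp}&=\{F\text{ analytic on }\re z>-\kappa:|F(z)|\le L(1+|z|)^L\}.
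\end{align*}
They correspond to a bounded $A(\tau)$ and to an exponential tail. For either class, each $z^*\in\{0\}\cup\cJ$ and each $\eps\in(0,1]$, Lemma~\ref{lem:weights} provides a nonrandom weight function $q_\eps$ such that $\int_\cJ q_\eps F$ approximates $F(z^*)$. A smaller $\eps$ gives a better approximation and larger weights. Let $\eps_j=2^{-j}$, let $N$ be the largest $j$ with $\eps_j\ge\eta_n$, and put
\[
u_0=q_{\eps_0},\qquad u_j=q_{\eps_j}-q_{\eps_{j-1}}\quad(j\ge1),\qquad h_j=(n\eps_j^2)^{-1/(2s+1)}.
\]
Let $K$ be a bounded kernel on $[-1/(2L),1/(2L)]$ with integral one, whose moments of positive integer order less than $s$ vanish. With $K_h(y)=K(y/h)/h$, define
\begin{equation}\label{eq:multi}
\wt\Phi_\psi(v,z^*)=\sum_{j=0}^N\int_\cI\int_\cJ K_{h_j}(y-v)\,u_j(z)\,\wh\Phi_\psi(y,z)\,dz\,dy .
\end{equation}
Each successive correction is smoothed with a wider bandwidth. The estimators $\wh m_N$ and $\wh\Gamma$ result from inserting (\ref{eq:multi}), $\wh v$ and $\wh r$ into (\ref{eq:targets}). For the average gain we take $z^*=0$ and, summing over the second half,
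\[
\wh{\bar\Gamma}=\frac{\sum_iI(\wh V_i\in\cI)\{Y_i(T)-\int_\cJ q_{\eta_n}(z)\wh\Phi_3(\wh V_i,z)\,dz\}}{\sum_iI(\wh V_i\in\cI)\,Y_i(D)} .
\]

\section{Asymptotic properties and minimax optimality}\label{sec:asym}

Let $\ell$ be the largest integer less than $s$. For a function of $v$ on the smallest interval containing the support of $V$, let $\|\cdot\|_s$ be the maximum of the suprema of its derivatives of orders $0,\dots,\ell$ and the H\"older constant of order $s-\ell$ of the last. In addition to the model, we assume the following.

\begin{enumerate}[label=C\arabic*]
\item ({\it design}) $|X|\le L$, $|\beta|\le L$ and $1/L\le|\alpha|\le L$. On $\cB$, $X$ has a density between $1/L$ and $L$. The density of $V$ is at most $L$, and that of $(V,R)$ is at least $1/L$ on $\cI\times\cJ$. The point $(v,r)$ lies in $\cI\times\cJ$, at least $1/L$ from its boundary.
\item ({\it censoring}) $C$ is recorded for every patient and is independent of $(X,H,W)$, and $G(\tau)\ge1/L$.
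\item ({\it early follow-up}) For $0<u\le1/L$, the functions
\[
f_u(y,z)=\frac{E\{I(T_N\le u)e^{-zA(T_N)}\mid V=y\}}{u},\qquad
g_u(y,z)=\frac{E\{1-e^{-zA(u\wedge T_N)}\mid V=y\}}{uz}
\]
extend analytically to $|z|<1/(Lu)$, where $\|f_u(\cdot,z)\|_s\le L$ and $\|g_u(\cdot,z)\|_s\le L$. For the index values $y$ attained on $\cB$, $|\partial_yf_u(y,0)|\ge1/L$ and $g_u(y,0)\ge1/L$.
\item ({\it denominators}) $\Phi_2(y,0)\ge1/L$ and $\Phi_4(y,z)\ge1/L$ on $\cI\times\cJ$.
\item ({\it smoothness and tails}) One of the following holds for all of $\Phi_1,\dots,\Phi_4$.

{\it Bounded case:} $\Phi_j(y,\cdot)$ is entire and $\|\Phi_j(\cdot,z)\|_s\le Le^{L|z|}$.

{\it Exponential case:} $\Phi_j(y,\cdot)$ is analytic on $\re z>-\kappa$ and $\|\Phi_j(\cdot,z)\|_s\le L(1+|z|)^L$ there.
\end{enumerate}
Denote the two resulting classes of models by $\cP_{\rm bd}$ and $\cP_{\rm exp}$.

Condition C3 is a quantitative form of I1 and I2. The analytic bounds follow from ordinary assumptions on the latent law. Suppose that $H$ given $V=y$ has a density with respect to a fixed probability $P_0$, and that this density has uniformly bounded norm $\|\cdot\|_s$ as a function of $y$. The quantity in braces in (\ref{eq:Phi}) has modulus at most
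\[
\sup|\psi|\,\{1+|z|A(\tau)\}\exp\{\max(0,-\re z)A(\tau)\}.
\]
Hence, for large $L$, the bounded case holds if $A(\tau)$ is bounded, as it is when $a$ is an acceptance probability. The exponential case holds if $A(\tau)$ has an exponential moment of order greater than $\kappa$ under $P_0$, which covers gamma frailty. The upper bounds in C3 hold if, near time zero, $a$ is bounded and $T_N$ has a bounded density under $P_0$.

The rates involve three constants:
\[
\gamma=\frac{s}{2s+1},\qquad\rho=\frac{\sqrt{r_1}+\sqrt{r_0}}{\sqrt{r_1}-\sqrt{r_0}},\qquad
\omega=\frac{\int_0^\kappa Q(y)^{-1/2}dy}{\int_0^{\kappa+r_0}Q(y)^{-1/2}dy},
\]
where $Q(y)=\{(\kappa+r_0)^2-y^2\}\{(\kappa+r_1)^2-y^2\}$. The number $\omega\in(0,1)$ is a harmonic measure. It is the probability that planar Brownian motion started at $0$ hits $\cJ$ before the line $\re z=-\kappa$.

\begin{Th}\label{th:up}
Under C1--C5, $|\wh\theta-\theta|\le n^{-1/2}\exp\{2(\log n)^{3/5}\}$ with probability tending to one. Moreover:
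\begin{enumerate}[label=(\alph*)]
\item In $\cP_{\rm bd}$, the errors of $\wh m_N$ and $\wh\Gamma$ are $O_p(n^{-\gamma})$, and
\[
\wh{\bar\Gamma}-\bar\Gamma=O_p\big(n^{-1/2}\rho^{\{1/2+o(1)\}\log n/\log\log n}\big).
\]
\item In $\cP_{\rm exp}$, the errors of $\wh m_N$ and $\wh\Gamma$ are $O_p(n^{-\gamma})$ if $\omega>2\gamma$, and $O_p(n^{-\omega/2+o(1)})$ otherwise. The error of $\wh{\bar\Gamma}$ is $O_p(n^{-\omega/2+o(1)})$.
\end{enumerate}
All statements hold uniformly over the class concerned.
\end{Th}

Call $e_n$ a \emph{lower rate} for a quantity if, for all large $n$, every estimator errs by at least $e_n$ with probability at least $1/4$ under some model in the class.

\begin{Th}\label{th:low}
Let $\cB$ and $x$ lie in the interior of $\cI\times\log\cJ\times[-1,1]^{p-2}$, and let $L$ be large enough. There are constants $c,M>0$ such that the following hold, even if $\theta$ is known and there is no censoring.
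\begin{enumerate}[label=(\alph*)]
\item In either class, $cn^{-\gamma}$ is a lower rate for $m_N(t,v)$ and for $\Gamma(x)$. This remains true when $a$ is nonrandom, so that there is no confounding.
\item In $\cP_{\rm bd}$, $n^{-1/2}\rho^{\{1/2-o(1)\}\log n/\log\log n}$ is a lower rate for $\bar\Gamma$.
\item In $\cP_{\rm exp}$, $n^{-\omega/2-o(1)}$ is a lower rate for each of $m_N(t,v)$, $\Gamma(x)$ and $\bar\Gamma$.
\item In $\cP_{\rm bd}$, for $0<w\le t$, $\exp(-M\log n/\log\log n)$ is a lower rate for $m_T(t-w,v,w)-m_N(t,v)$. This remains true when $a=a_0U$ with $1\le U\le2$ and $a_0$ a known function that is positive on $[0,t]$.
\end{enumerate}
\end{Th}

Parts (a)--(c) match Theorem~\ref{th:up}, up to a constant where the rate is $n^{-\gamma}$ and up to the $o(1)$ terms elsewhere. Part (d) concerns the causal version of the contrast of Zhao et al. Although Theorem~\ref{th:id}(b) identifies it, its minimax error decays more slowly than every power of $n$. Transplanting every candidate at time $w$ requires extrapolation to infinite supply, whereas $\Gamma$ requires extrapolation only to zero.

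\section{Discussion}\label{sec:disc}

An index restriction is usually adopted to reduce dimension. When it is placed on the latent history and combined with a proportional transplant intensity, it also identifies the life gained by recipients under time-varying hidden confounding. In the bounded case of Section~\ref{sec:asym}, that confounding does not change the rate for the patient-specific gain.

Both structural assumptions are substantive. Equation (\ref{eq:index}) fails if an omitted variable such as age is associated with $X$ beyond the index, unless the index can be enlarged while keeping I1 and I3. Equation (\ref{eq:prop}) lets candidates with more offers be more selective only by a factor that can be absorbed into $r$. The model does restrict the data: given $V$, the probability of being alive and untransplanted at any time must be completely monotone in the supply.

The rates are asymptotic. Their constants grow as $\cJ$ shrinks or $L$ increases, and they may be large at registry sample sizes. The tuning was chosen for the proofs and uses $s$, $L$ and $\kappa$, and we report no simulation or data analysis. We have not obtained rates for several indices or for discrete covariates, nor an upper bound to accompany Theorem~\ref{th:low}(d).

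\section*{References}
\small
\begin{description}[leftmargin=1.5em,itemsep=0pt,font=\normalfont]
\item Abbring, J. H. and van den Berg, G. J. (2003). The nonparametric identification of treatment effects in duration models. {\it Econometrica} 71, 1491--1517.
\item Agarwal, N., Hodgson, C. and Somaini, P. (2020). Choices and outcomes in assignment mechanisms: the allocation of deceased donor kidneys. NBER Working Paper 28064.
\item Arellano, M. and Bonhomme, S. (2017). Quantile selection models with an application to understanding changes in wage inequality. {\it Econometrica} 85, 1--28.
\item Beyhum, J., Centorrino, S., Florens, J.-P. and Van Keilegom, I. (2022). Instrumental variable estimation of dynamic treatment effects on a duration outcome. arXiv:2201.10826.
\item Brown, H. J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.
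\item Demanet, L. and Townsend, A. (2019). Stable extrapolation of analytic functions. {\it Found. Comput. Math.} 19, 297--331.
\item Elbers, C. and Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. {\it Rev. Econ. Stud.} 49, 403--409.
\item Entner, D., Hoyer, P. and Spirtes, P. (2013). Data-driven covariate selection for nonparametric estimation of causal effects. {\it Proc. AISTATS}.
\item Gaillac, C. and Gautier, E. (2022). Adaptive estimation in the linear random coefficients model when regressors have limited variation. {\it Bernoulli} 28, 504--524.
\item Heckman, J. J. and Honor\'e, B. E. (1989). The identifiability of the competing risks model. {\it Biometrika} 76, 325--330.
\item Heckman, J. J. and Navarro, S. (2007). Dynamic discrete choice and dynamic treatment effects. {\it J. Econometrics} 136, 341--396.
\item Hiabu, M., Lo, S. M. S. and Wilke, R. A. (2023). Identifiability and estimation of the competing risks model under exclusion restrictions. arXiv:2309.01465.
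\item Hristache, M., Juditsky, A. and Spokoiny, V. (2001). Direct estimation of the index coefficient in a single-index model. {\it Ann. Statist.} 29, 595--623.
\item Ransford, T. (1995). {\it Potential Theory in the Complex Plane}. Cambridge University Press.
\item Saff, E. B. and Totik, V. (1997). {\it Logarithmic Potentials with External Fields}. Springer.
\item Shih, J.-H., Lo, S. M. S. and Wilke, R. A. (2026). Nonparametric regression with dependent censoring or competing risks. arXiv:2603.22914.
\item Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. {\it Soviet Math. Dokl.} 4, 240--243.
\item Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators. {\it Ann. Statist.} 8, 1348--1360.
\item Tedesco, L. (2026). Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374.
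\item Trefethen, L. N. (2020). Quantifying the ill-conditioning of analytic continuation. {\it BIT} 60, 901--915.
\item Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. {\it Proc. Natl. Acad. Sci. USA} 72, 20--22.
\item Wolfe, R. A. et al. (1999). Comparison of mortality in all patients on dialysis, patients on dialysis awaiting transplantation, and recipients of a first cadaveric transplant. {\it N. Engl. J. Med.} 341, 1725--1730.
\item Wolfe, R. A. et al. (2008). Calculating life years from transplant (LYFT): methods for kidney and kidney-pancreas candidates. {\it Am. J. Transplant.} 8, 997--1011.
\item Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. {\it Ann. Statist.} 47, 857--883.
\item Zhao, G., Ma, Y., Lin, H. and Li, Y. (2023). Evaluation of transplant benefits with the U.S. Scientific Registry of Transplant Recipients by semiparametric regression of mean residual life. arXiv:2310.10048.
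\end{description}
\normalsize

\newpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\Large Supplement}\end{center}

Section~S1 proves identification, Section~S2 proves the rates, and Section~S3 relaxes the index assumption. In Section~S2, $c$ and $M$ are positive constants that may change from line to line. They depend only on the fixed quantities that define the problem and on $K$.

\section{Derivation of the identification result}

\begin{proof}[Proof of Theorem~\ref{th:id}]
Since $C$ and $T$ are independent given $X$, the product-limit formula determines $G(u\mid X)$ wherever $\pr(T\ge u\mid X)>0$. By (\ref{eq:link}), the law of $O$ given $X$ is therefore determined.

For $\re z>0$, the quantity in braces in (\ref{eq:Phi}) is analytic in $z$ and is bounded by $\sup|\psi|(1+|z|/\re z)$. Thus $\Phi_\psi(v,\cdot)$ is analytic on $\re z>0$. By dominated convergence it is also continuous as $z\downarrow0$ through real values. We repeatedly use the fact that two analytic functions on this half-plane coincide if they agree at uncountably many points. Null sets are handled by restricting $\psi$, and the function $g$ below, to countable classes that determine distributions.

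(a) Because $1-e^{-rA}\le\max(1,r)\min(A,1)$, I1 gives
\begin{equation}\label{eq:lim1}
t^{-1}\pr(D=0,T\le t\mid X=x)\to\lambda_0(\beta\trans x)\qquad(t\downarrow0).
\end{equation}
The right side is continuous, so it is determined on all of $\mathcal X$. Its gradients span the column space of $\beta$. Two models with the same observed law therefore share this space, and we may use the same $V$ for both.

The variables $t^{-1}\{1-e^{-rA(t\wedge T_N)}\}$ are dominated by $rA(t)/t$, which is uniformly integrable along any sequence $t\downarrow0$ by I2. Since $T_N>0$, they have the same limit in probability as $rA(t)/t$. Hence
\[
t^{-1}\pr(D=1,W\le t\mid X=x)\to r(x)\bar a(\beta\trans x).
\]
Replacing $(r,a)$ by $\{r\bar a(V),a/\bar a(V)\}$ preserves the model, I1--I3 and the effect of multiplying the supply by a given factor. After this normalization the two models have the same $r$.

By (\ref{eq:link}), their supply curves agree at $\{V,r(X)\}$ almost surely. By I3, for almost every $v$ they agree at uncountably many $z$. They therefore agree for all $z>0$, and by continuity at $z=0$. Now apply (\ref{eq:targets}); the denominator of $\Gamma$ is positive by I2.

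(b) Fix $v$ and put $A_0(w)=\int_0^wa_0(u,v)\,du$, which is positive for $w>0$ by I2. For bounded $g$ let
\[
k_g(w,z)=E\{g(T_w)I(T_N>w)a(w)e^{-zA(w)}\mid V=v\}.
\]
This is analytic on $\re z>0$, because $|a(w)e^{-zA(w)}|\le a_0(w,v)/\{A_0(w)\re z\}$. The supply curve of $g(T)I(D=1,W\le w)$ is $z\int_0^wk_g(u,z)\,du$, and it is determined by (a). Differentiating in $w$ at rational $z$ determines $k_g(w,\cdot)$ for almost every $w$. Since $U>0$,
\[
\int_0^\infty k_g(w,z)\,dz=\frac{a_0(w,v)}{A_0(w)}\,E\{g(T_w)I(T_N>w)\mid V=v\}.
\]
Wherever transplants have positive density, that is, wherever $k_1>0$, it follows that
\begin{equation}\label{eq:ratio}
E\{g(T_w)\mid T_N>w,V=v\}=\int_0^\infty k_g(w,z)\,dz\Big/\int_0^\infty k_1(w,z)\,dz .
\end{equation}
This determines $m_T$.

(c) The limit in (\ref{eq:lim1}) is the observed hazard at time zero, so it is almost everywhere a function of $B\trans x$. Its derivatives along the null space of $B\trans$ then vanish. By I1, the column space of $B$ contains that of $\beta$. Fix a value of $B\trans X$, which thus fixes $v$, and let $\Lambda$ be the observed cumulative hazard. By the definition of $\Lambda$,
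\[
E\{I(T_N\le t)e^{-zA(T_N)}\mid V=v\}=\int_{(0,t]}E\{I(T_N\ge u)e^{-zA(u)}\mid V=v\}\,\Lambda(du)
\]
at $z=r(X)$, and so at uncountably many $z$. If $\Lambda(t)<\infty$, both sides are analytic, and the identity holds for all $z>0$. Letting $z\downarrow0$ shows that $\Lambda$ is the cumulative hazard of $T_N$.

The observed mean of $g(T)$ given $X$ and a transplant at $w$ is $k_g\{w,r(X)\}/k_1\{w,r(X)\}$. If it depends on $X$ only through $B\trans X$, then for almost every $w$ we have $k_g(w,z)=c_g(w)k_1(w,z)$ at uncountably many $z$, and hence at all $z$. By (\ref{eq:ratio}), $c_g(w)=E\{g(T_w)\mid T_N>w,V=v\}$.
\end{proof}

\section{Proofs of Theorems~\ref{th:up} and~\ref{th:low}}

\subsection{Two useful lemmas}

The first lemma shows that the regression (\ref{eq:reg}) can separate a linear term from a polynomial in the supply.

\begin{Lem}\label{lem:gram}
Let $1/(2L)\le|\alpha'|\le2L$ and $k\ge1$. For $u\in\mathbb R^{p-1}$ and $P(z)=\sum_{j=0}^kp_jz^j$, put
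\[
J^2=\int_{|y-x_l^\circ|\le c_1}\{u\trans y+P(e^{\alpha'^{\mathrm T}y})\}^2dy .
\]
Then $|u|+\sum_j|p_j|\le M^kJ$.
\end{Lem}

\begin{proof}
The ball contains a cube of fixed side with one axis parallel to $\alpha'$. Write $u=u_\perp+\lambda\alpha'$ with $u_\perp$ orthogonal to $\alpha'$. Along the other axes only $u_\perp\trans y$ varies, so $|u_\perp|\le MJ$. Remove this term by the triangle inequality and substitute $z=e^{\alpha'^{\mathrm T}y}$. This gives
\[
\int_{m-l}^{m+l}\{\lambda\log z+P(z)\}^2dz\le MJ^2
\]
for an interval with $l\ge c$ and $c\le m-l<m+l\le M$.

Let $\mathsf P_{k+1}$ be the Legendre polynomial of degree $k+1$. On $[-1,1]$ it is bounded by one and is orthogonal to polynomials of degree $k$. Rodrigues' formula and $k+1$ integrations by parts give
\[
\Big|\int_{-1}^1\log(m+ly)\,\mathsf P_{k+1}(y)\,dy\Big|=\frac{l^{k+1}}{2^{k+1}(k+1)}\int_{-1}^1\frac{(1-y^2)^{k+1}}{(m+ly)^{k+1}}\,dy\ge M^{-k}.
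\]
Hence $|\lambda|\le M^kJ$, and the $L^2$ norm of $P$ on the interval is at most $M^kJ$. Expand $P$ in the Legendre polynomials of that interval. Their monomial coefficients are at most $M^k$, which gives the bound on the $p_j$.
\end{proof}

\begin{Lem}\label{lem:weights}
Let $\cF$ be $\cF_{\rm bd}$ or $\cF_{\rm exp}$. For $z^*\in\{0\}\cup\cJ$ and $0<\eps\le1$ there is $q_\eps\in L^2(\cJ)$ with
\[
\sup_{F\in\cF}\Big|F(z^*)-\int_\cJ q_\eps F\Big|\le M\Omega(\eps),\qquad\|q_\eps\|_2\le M\Omega(\eps)/\eps .
\]
For $\cF_{\rm bd}$, $\Omega(\eps)=\eps\,\{k(\eps)+1\}\rho^{k(\eps)}$, where $k(\eps)\sim\log(1/\eps)/\log\log(1/\eps)$ as $\eps\downarrow0$. For $\cF_{\rm exp}$, $\Omega(\eps)=\eps^\omega$.
\end{Lem}

\begin{proof}
Let $\pi_j$ be the orthonormal Legendre polynomials of $\cJ$, and let $q(z)=\sum_{j\le k}\pi_j(z^*)\pi_j(z)$. Then $\int_\cJ qP=P(z^*)$ for every polynomial $P$ of degree at most $k$. Recall that $|\mathsf P_j(y)|\le\{|y|+(y^2-1)^{1/2}\}^j$ for $|y|\ge1$. The affine map of $\cJ$ onto $[-1,1]$ sends $0$ to a point at which this bound is $\rho^j$. Thus $\|q\|_2\le M(k+1)\rho^k$ for $z^*=0$, and $\|q\|_2\le M(k+1)$ for $z^*\in\cJ$. If $F$ is within $\eps$ of a polynomial of degree $k$ on $\cJ\cup\{z^*\}$, then
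\[
\Big|F(z^*)-\int_\cJ qF\Big|\le\eps(1+M\|q\|_2).
\]

For $F\in\cF_{\rm bd}$, Cauchy's estimate on the circle of radius $j/L$ bounds the $j$th Taylor coefficient by $L(eL/j)^j$. Let $k(\eps)$ be the least $k\ge0$ with $\sum_{j>k}L(eLr_1/j)^j\le\eps$. It has the stated order, and the Taylor polynomial of this degree is within $\eps$ of $F$ on $[0,r_1]$. This proves the first case.

Functions in $\cF_{\rm exp}$ are uniformly bounded in a fixed ellipse with foci $r_0,r_1$. Their Chebyshev series therefore converge geometrically on $\cJ$. For $z^*\in\cJ$, the weights above with $k\le M\{1+\log(1/\eps)\}$ suffice, since $\omega<1$.

It remains to treat $\cF_{\rm exp}$ at $z^*=0$. Let $\Pi=\{\re z>-\kappa\}$, and let $\nu$ be the restriction to $\cJ$ of the harmonic measure of $\Pi\setminus\cJ$ at $0$. The Schwarz--Christoffel map $z\mapsto\int_0^{z+\kappa}Q(y)^{-1/2}dy$ takes the upper half of $\Pi$ onto a rectangle. It sends the boundary line and $\cJ$ to the two vertical sides, and the rest of the real axis to the horizontal sides. By reflection, its normalized real part is the harmonic measure of $\cJ$. Hence $\nu(\cJ)=\omega$.

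For $F$ bounded and analytic on $\Pi$, subharmonicity gives
\[
\log|F(0)|\le\int_\cJ\log|F|\,d\nu+(1-\omega)\log\|F\|_\infty ;
\]
see Ransford (1995, Section 4.3). Enlarging the domain to the Riemann sphere minus $\cJ$ increases harmonic measure on $\cJ$. By Harnack's inequality, $\nu$ is therefore at most $M$ times the arcsine law of $\cJ$, and its density lies in $L^{4/3}$. H\"older's inequality gives $\int|F|^{1/2}d\nu\le M\|F\|_2^{1/2}$, with the norm taken in $L^2(\cJ)$. Jensen's inequality for $\nu/\omega$ now yields
\[
|F(0)|\le M\|F\|_2^\omega\|F\|_\infty^{1-\omega}\le M(\eps^{\omega-1}\|F\|_2+\eps^\omega\|F\|_\infty).
\]

Let $\mathcal H$ be the real Banach space of bounded analytic functions on $\Pi$ that are real on the real axis. By the Hahn--Banach theorem, the functional $(F,F)\mapsto F(0)$ extends to $L^2(\cJ)\times\mathcal H$ with the same bound. So there is $\tilde q$ with $\|\tilde q\|_2\le M\eps^{\omega-1}$ and $|F(0)-\int_\cJ\tilde qF|\le M\eps^\omega\|F\|_\infty$ on $\mathcal H$. With $m=\lceil L\rceil$, the functions $F(z)/(z+\kappa+1)^m$, $F\in\cF_{\rm exp}$, are bounded in $\mathcal H$. Take $q_\eps(z)=\tilde q(z)\{(\kappa+1)/(z+\kappa+1)\}^m$.
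\end{proof}

\subsection{Proof of Theorem~\ref{th:up}}

``With high probability'' means with probability tending to one uniformly over the class. Write $k=k_n$, $f=f_{t_n}$, $g=g_{t_n}$ and $\delta_n=n^{-1/2}t_n^{-2}$. For any fixed $c,M>0$,
\begin{equation}\label{eq:scales}
t_n^k\le n^{-1},\qquad M^kt_n^c\log n\to0,\qquad n^{-c}=o(t_n^M),\qquad\delta_n=o(\eta_n).
\end{equation}
By the Dvoretzky--Kiefer--Wolfowitz inequality, $\sup|\wh G-G|\le n^{-1/2}\log n$ with high probability. On this event, replacing $\wh G$ by $G$ changes each $Y^{(j)}$ by at most $Mt_n^{-1}n^{-1/2}\log n$. After the replacement the $Y^{(j)}$ are bounded by $M/t_n$, and their conditional means are
\[
\mu_1(X)=f(V,R),\qquad\mu_2(X)=R\,g(V,R).
\]
By C3 and Cauchy's estimates, for $z$ in any fixed bounded set and $n$ large,
\begin{equation}\label{eq:cauchy}
\|\partial_z^jf(\cdot,z)\|_s+\|\partial_z^jg(\cdot,z)\|_s\le Mt_n^j\qquad(j=1,2).
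\end{equation}
On such a set, $f$ and $g$ are also within $(Mt_n)^k\le M^k/n$ of their Taylor polynomials of degree $k$ in $z$.

\medskip\noindent{\it Step 1: the pilot.}
The functions $\mu_j$ have bounded H\"older norms of order $1+b$ on $\cB$. With high probability, the ball of radius $t_n$ about $x^\circ$ holds at least $cnt_n^p$ patients, and their second moment matrix of $\{1,(X-x^\circ)/t_n\}$ has eigenvalues at least $c$. The linear approximation to $\mu_j$ on that ball errs by at most $Mt_n^{1+b}$. Noise and the error in $\wh G$ contribute $n^{-1/2+o(1)}$ to the coefficients. Hence, with high probability, the fitted intercepts and slopes are within $Mt_n^b$ of $\mu_j(x^\circ)$ and $\nabla\mu_j(x^\circ)$.

Let $(v^\circ,r^\circ)$ be the index and supply at $x^\circ$. By (\ref{eq:cauchy}),
\begin{align*}
\nabla\mu_1(x^\circ)&=\partial_yf(v^\circ,0)\,(1,\beta)+O(t_n),\\
\nabla\mu_2(x^\circ)&=r^\circ\partial_yg(v^\circ,0)\,(1,\beta)+\mu_2(x^\circ)\,(0,\alpha)+O(t_n).
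\end{align*}
By C3, $|\partial_yf(v^\circ,0)|$ and $\mu_2(x^\circ)$ are bounded away from zero. So $|\wt\theta-\theta|\le Mt_n^b$ with high probability. The search set then contains the lattice point nearest to $\theta$. It is contained in the nonrandom set $\Theta_n$ of lattice points within $2t_n^{b/2}$ of $\theta$, which has at most $n^{2p}$ elements.

\medskip\noindent{\it Step 2: the refinement.}
Fix $\theta'\in\Theta_n$ and put $\delta=|\theta-\theta'|$. The region used for $\theta'$ lies in $\cB$. By C1, each strip has probability at least $cn^{-1/2}$, and given the strip, $X_l$ has density at least $c$ on its ball. By Lemma~\ref{lem:gram}, the conditional second moment matrix of (\ref{eq:reg}) has eigenvalues at least $M^{-k}$. The regressors are bounded by $M^k$.

By the Chernoff and Hoeffding inequalities, outside an event of probability $\exp(-n^c)$, every strip holds at least $cn^{1/2}$ patients and its empirical moment matrix is within $n^{-1/8}$ of its mean in every entry. The empirical matrices then also have eigenvalues at least $M^{-k}$. It follows that each coordinate of $S(\theta')$ is a linear combination of the responses, with weights that depend only on the covariates and are at most $M^k/n$ in modulus.

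Apply Hoeffding's inequality given the covariates, and take a union bound over $\Theta_n$. With high probability, for all $\theta'\in\Theta_n$, replacing the responses by $\mu_1$ and $\mu_2/R'$ changes $S(\theta')$ by at most
\[
e_n=M^kt_n^{-1}n^{-1/2}\log n .
\]
This bound includes the effect of $\wh G$.

Consider a strip whose midpoint in $v'$ is $y$. For large $n$, $y$ is an index value attained on $\cB$. In the strip,
\[
V-y=(\beta-\beta')\trans X_l+O(n^{-1/2}),\qquad R/R'=1+(\alpha-\alpha')\trans X_l+O(\delta^2).
\]
Taylor's formula and (\ref{eq:cauchy}) give
\begin{align*}
\mu_1(X)&=f(y,R')+\partial_yf(y,0)(\beta-\beta')\trans X_l+O(\xi),\\
\mu_2(X)/R'&=g(y,R')+\{\partial_yg(y,0)(\beta-\beta')+g(y,0)(\alpha-\alpha')\}\trans X_l+O(\xi),
\end{align*}
where $\xi=n^{-1/2}+\delta^{1+b}+t_n\delta$. The first terms are within $M^k/n$ of polynomials of degree $k$ in $R'$. Least squares reproduces those polynomials and the linear terms exactly. Therefore
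\[
S(\theta')=\begin{pmatrix}\bar f_1I&0\\ \bar g_1I&\bar g_0I\end{pmatrix}(\theta-\theta')+O\{e_n+M^k(\delta^b+t_n)\delta\},
\]
where $\bar f_1,\bar g_1,\bar g_0$ are the averages over strips of $\partial_yf(y,0)$, $\partial_yg(y,0)$ and $g(y,0)$.

The derivative $\partial_yf(y,0)$ is continuous and at least $1/L$ in modulus, so it has one sign. Thus $|\bar f_1|\ge1/L$ and $\bar g_0\ge1/L$, and the matrix and its inverse are bounded. By (\ref{eq:scales}), $M^k(\delta^b+t_n)\to0$ uniformly on $\Theta_n$. Hence
\[
c\delta-Me_n\le|S(\theta')|\le M\delta+Me_n .
\]
Comparing $\wh\theta$ with the lattice point nearest to $\theta$ gives $|\wh\theta-\theta|\le Me_n\le\delta_n$ for large $n$. This is the first assertion.

\medskip\noindent{\it Step 3: the cell means.}
Condition on a first half for which the preceding bounds hold. Every $(\wh V_i,\wh R_i)$ is within $M\delta_n=o(\eta_n)$ of $(V_i,R_i)$. Each cell therefore receives all patients whose true $(V,R)$ lies in the concentric cell of half the size. Since $n\eta_n^2/\log n\to\infty$, with high probability every cell holds at least $cn\eta_n^2$ patients. Condition also on covariates of the second half for which this holds.

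Let $\Phi$ be one of the four curves. By C5 and Cauchy's estimate, it is Lipschitz in $(y,z)$ for $z$ in bounded subsets of $[0,\infty)$. By (\ref{eq:link}), $\wh\Phi-\Phi$ is then the sum of a term bounded by $M\eta_n$ and a noise term. The noise is constant on cells and independent between cells, with mean zero and variance at most $M/(n\eta_n^2)$. For $U\in L^2(\cI\times\cJ)$, the Cauchy--Schwarz inequality gives $\sum_{\rm cells}(\int_{\rm cell}U)^2\le M\eta_n^2\|U\|_2^2$. Thus, conditionally, for any $U$ that is fixed by the conditioning,
\begin{equation}\label{eq:white}
E\Big|\iint U(\wh\Phi-\Phi)\Big|\le M(\eta_n\|U\|_1+n^{-1/2}\|U\|_2).
\end{equation}

\medskip\noindent{\it Step 4: patient-specific quantities.}
Let $z^*$ be $0$ or $\wh r$; the latter is in $\cJ$ for large $n$. Put $\Omega_0=\Omega(1)$, $\Omega_j=\Omega(\eps_j)+\Omega(\eps_{j-1})$ and $\varphi_j(y)=\int_\cJ u_j(z)\Phi(y,z)\,dz$.

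For $i\le\ell$, the function $z\mapsto\partial_y^i\Phi(y,z)$ is a locally bounded limit of analytic difference quotients, so it is analytic. By C5 it belongs to $\cF$. So does each H\"older quotient $\{\partial_y^\ell\Phi(y,z)-\partial_y^\ell\Phi(y',z)\}/|y-y'|^{s-\ell}$. Apply Lemma~\ref{lem:weights} to all these functions. For $j\ge1$ their values at $z^*$ cancel in the difference $u_j$, and we obtain
\[
\|\varphi_j\|_s\le M\Omega_j,\qquad\|u_j\|_2\le M\Omega_j/\eps_j,\qquad\sup_y\Big|\sum_{j=0}^N\varphi_j(y)-\Phi(y,z^*)\Big|\le M\Omega_N .
\]

As $h_j\le1$, each kernel centered at $\wh v$ is supported in $\cI$. Smoothing $\varphi_j$ causes a bias of at most $M\Omega_jh_j^s$. By (\ref{eq:white}), the remaining error of the $j$th term of (\ref{eq:multi}) has mean modulus at most $M(\Omega_j/\eps_j)\{\eta_n+(nh_j)^{-1/2}\}$. The bandwidths satisfy
\[
h_j^s=\eps_j^{-1}(nh_j)^{-1/2}=(n\eps_j^2)^{-\gamma}.
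\]
Since $\eps_N<2\eta_n$, summation gives
\begin{equation}\label{eq:risk}
E|\wt\Phi(\wh v,z^*)-\Phi(\wh v,z^*)|\le Mn^{-\gamma}\sum_{j=0}^N\Omega_j\eps_j^{-2\gamma}+M\eta_n\sum_{j=0}^N\Omega_j/\eps_j .
\end{equation}

Suppose that $\Omega(\eps)\le M\eps^{\omega'}$ with $\omega'<1$. The last term of (\ref{eq:risk}) is then at most $M\eta_n^{\omega'}=n^{-\omega'/2+o(1)}$. If $\omega'>2\gamma$, the first sum is bounded and (\ref{eq:risk}) is $O(n^{-\gamma})$. If $\omega'\le2\gamma$, the first term is at most $M(N+1)n^{-\gamma}\eta_n^{\omega'-2\gamma}=n^{-\omega'/2+o(1)}$. In the exponential case take $\omega'=\omega$. In the bounded case take any $\omega'\in(2\gamma,1)$.

Replacing $(\wh v,\wh r)$ by $(v,r)$ in $\Phi$ costs $O(\delta_n)$. By C4, the ratios (\ref{eq:targets}) inherit these rates.

\medskip\noindent{\it Step 5: the average gain.}
Let $n_2$ be the size of the second half. On each grid interval of $\cI$, let $\wh p$ be the fraction of the $\wh V_i$ in that interval, divided by its length. Then $\|\wh p\|_1\le1$. Each interval has probability at most $M\eta_n$ by C1, so $\|\wh p\|_2=O_p(1)$. By (\ref{eq:white}) and Lemma~\ref{lem:weights},
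\begin{align*}
\frac1{n_2}\sum_iI(\wh V_i\in\cI)\int_\cJ q_{\eta_n}(z)\wh\Phi_3(\wh V_i,z)\,dz
&=\iint\wh p(y)q_{\eta_n}(z)\wh\Phi_3(y,z)\,dz\,dy\\
&=\int_\cI\wh p(y)\Phi_3(y,0)\,dy+O_p\{\Omega(\eta_n)\}.
\end{align*}
The last integral is $n_2^{-1}\sum_iI(\wh V_i\in\cI)\Phi_3(V_i,0)+O(\eta_n)$. The indicators $I(\wh V_i\in\cI)$ and $I(V_i\in\cI)$ differ with probability $O(\delta_n)$. The integral is therefore $E\{T_NI(V\in\cI)\}+O_p(\eta_n)$.

In the same way, the other two averages in $\wh{\bar\Gamma}$ estimate $E\{TI(V\in\cI)\}$ and $E\{DI(V\in\cI)\}$ with error $O_p(\eta_n)$. The latter mean is bounded below by C1 and C4. Since $\Omega(\eps)\ge\eps$, we obtain $\wh{\bar\Gamma}-\bar\Gamma=O_p\{\Omega(\eta_n)\}$. This has the stated form because $(\log n)^{2/3}=o(\log n/\log\log n)$.\qed

\subsection{Proof of Theorem~\ref{th:low}}

We use Le Cam's two-point method. If the $\chi^2$ divergence between two laws of one record is at most $1/(2n)$, the total variation distance between the laws of the samples is at most $1/2$. Every estimator then errs by at least half the difference of the two target values, with probability at least $1/4$, under one of the laws.

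\medskip\noindent{\it The family of models.}
Let $X$ be uniform on the box in the theorem, with $V=X_1$, $R=e^{X_2}$ and $C=\tau$. Fix $t<t_0<t_1<t_2<\tau$, and let $a(u)=Ut_0^{-1}I(u\le t_0)$. Let $\pi$ be the increasing affine map of $\cI$ onto $[1/4,1/2]$. Let $\sigma$ be a signed measure on $[0,\infty)$ with total variation $\|\sigma\|\le1/2$, and put
\[
\mu=|\sigma|+(1-\|\sigma\|)\delta_1,\qquad\wh\sigma(z)=\int e^{-zu}\sigma(du),
\]
where $\delta_u$ denotes a point mass at $u$. Let $\phi$ be a function on $\cI$ with $\|\phi\|_s\le1$.

Given $V=y$, with probability $\pi(y)$ the patient has $U=1$ and $T_N$ uniform on $(0,t_0)$. Otherwise the patient is of a second type, for which
\begin{equation}\label{eq:pert}
\pr(T_N=t_i,\,U\in du)=\tfrac12\{\mu(du)+(-1)^i\phi(y)\sigma(du)\},\qquad i=1,2 .
\end{equation}
All recipients die at $\tau$. We compare $\phi$ with the zero function, keeping $\sigma$ fixed.

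For large $L$, these models lie in $\cP_{\rm bd}$ if $\sigma$ is supported in $[0,2]$, and in $\cP_{\rm exp}$ if $\int e^{\kappa u}|\sigma|(du)\le1/2$. Indeed, C1, C2 and C4 are immediate. Each supply curve is a combination of bounded constants and Laplace transforms of $\mu$, $\sigma$ and fixed measures on $[0,1]$. Its coefficients are $\pi$, $1-\pi$ and $(1-\pi)\phi$, which gives C5. For C3, only the first type dies before $t_0$, so
\[
f_u(y,z)=\frac{\pi(y)}{ut_0}\int_0^ue^{-zu'/t_0}du' .
\]
The function $g_u$ is affine in $y$. For $|z|u<1/L$, the contribution of each type is at most $t_0^{-1}E\{Ue^{U/(Lt_0)}\}\le M$. The first type alone gives $g_u(y,0)\ge c$. None of these constants depends on the particular $\sigma$ or $\phi$, and they stay fixed as $L$ increases.

In (\ref{eq:pert}) the law of $U$ does not depend on $\phi$, and all transplants occur by time $t_0<t_1$. So $\phi$ changes the law of $O$ given $X$ only at the two atoms $\{D=0,T=t_i\}$. Their probabilities are at least $c$ when $\phi=0$, and they change by $\pm\{1-\pi(V)\}\phi(V)\wh\sigma(R)/2$. Hence
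\begin{equation}\label{eq:chi}
\chi^2\le M\|\phi\|_2^2\,\sup_\cJ|\wh\sigma|^2 .
\end{equation}
The curves $\Phi_2$ and $\Phi_4$ do not change. The curves $\Phi_1$ and $\Phi_3$ change by $(t_2-t_1)\{1-\pi(y)\}\phi(y)\wh\sigma(z)/2$. Thus $m_N(t,v)$ changes by at least $c|\phi(v)\wh\sigma(0)|$, and $\Gamma(x)$ by at least $c|\phi(v)\{\wh\sigma(0)-\wh\sigma(r)\}|$. When $\phi\equiv1$, each of $m_N(t,v)$, $\Gamma(x)$ and $\bar\Gamma$ changes by at least
\begin{equation}\label{eq:sep}
c\{|\wh\sigma(0)|-\sup_\cJ|\wh\sigma|\}.
\end{equation}

\medskip\noindent{\it Part (a).}
Take $\sigma=e^{-\kappa}\delta_1/2$, so that $U\equiv1$. Let $\phi(y)=ch^s\phi_0\{(y-v)/h\}$, where $h=n^{-1/(2s+1)}$ and $\phi_0$ is smooth and compactly supported with $\phi_0(0)=1$. For small $c$, $\|\phi\|_s\le1$ and (\ref{eq:chi}) is at most $1/(2n)$. Both targets change by at least a constant multiple of $h^s=n^{-\gamma}$.

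\medskip\noindent{\it Part (b).}
Take $\phi\equiv1$ and $\eps=cn^{-1/2}$. Put $y_k(z)=k(1-e^{-z/k})$. Let $P_k$ be the Chebyshev polynomial of degree $k$ for the interval $[y_k(r_0),y_k(r_1)]$, with maximum modulus one there. Define $\sigma$ by
\[
\wh\sigma(z)=\eps P_k\{y_k(z)\}.
\]
This is a polynomial of degree $k$ in $e^{-z/k}$, so $\sigma$ is supported on $\{0,1/k,\dots,1\}$. The interval converges to $\cJ$, so the coefficients of $P_k$ are at most $M^k$. The function $y_k^j$ is the transform of a measure of total variation $(2k)^j$. Hence $\|\sigma\|\le\eps(Mk)^k$.

Let $k$ be the largest integer for which this bound is at most $1/2$. Then $k=\{1/2+o(1)\}\log n/\log\log n$. On $\cJ$ we have $|\wh\sigma|\le\eps$, so (\ref{eq:chi}) is at most $1/(2n)$ for small $c$. The explicit formula for Chebyshev polynomials outside their interval gives
\[
|\wh\sigma(0)|=\eps|P_k(0)|\ge\eps\{\rho+o(1)\}^k/2 .
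\]
Now apply (\ref{eq:sep}).

\medskip\noindent{\it Part (c).}
For $\zeta\in\cJ$, the Green function of $\Pi$ is $\mathsf g(z,\zeta)=\log|(z+\zeta+2\kappa)/(z-\zeta)|$. We use the Green equilibrium measure of the interval $\cJ$ (Saff and Totik, 1997, Section II.5). It is a probability $\nu_*$ on $\cJ$ whose potential $\int\mathsf g(z,\zeta)\nu_*(d\zeta)$ is continuous and equals a constant $c_*\in(0,\infty)$ on $\cJ$. The potential is bounded, harmonic off $\cJ$, and zero on the boundary of $\Pi$. Its value at $0$ is therefore $\omega c_*$.

Choose $\zeta_1,\dots,\zeta_k\in\cJ$, depending on $k$, whose empirical measures converge weakly to $\nu_*$. Let
\[
B_k(z)=\prod_{j=1}^k\frac{z-\zeta_j}{z+\zeta_j+2\kappa},\qquad\text{so that}\qquad-\log|B_k(z)|=\sum_j\mathsf g(z,\zeta_j).
\]
Since $\mathsf g(0,\cdot)$ is continuous on $\cJ$, $|B_k(0)|=\exp[-k\{\omega c_*+o(1)\}]$. For fixed $m$, the kernel $\min(\mathsf g,m)$ is continuous on $\cJ^2$, so its empirical potentials converge uniformly on $\cJ$ to its $\nu_*$-potential. By Dini's theorem the latter increases uniformly to $c_*$ as $m\to\infty$. Hence $\sup_\cJ|B_k|\le\exp[-k\{c_*-o(1)\}]$.

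The rational function $F_k(z)=B_k(z)/(z+\kappa+1)$ vanishes at infinity and has its poles in $\re z<-\kappa$. It is thus the Laplace transform of a real function $\varphi_k$ on $[0,\infty)$. On the line $z=-\kappa+iy$ we have $|B_k|=1$ and $|B_k'|\le Mk$, so $|F_k|+|F_k'|\le Mk(1+y^2)^{-1/2}$. By the Cauchy--Schwarz inequality and Plancherel's identity,
\[
\int e^{\kappa u}|\varphi_k(u)|\,du\le M\Big\{\int(1+u^2)e^{2\kappa u}\varphi_k^2(u)\,du\Big\}^{1/2}\le M_1k
\]
for a constant $M_1$.

Take $\phi\equiv1$ and $\sigma(du)=\varphi_k(u)\,du/(2M_1k)$. We may choose $k=\{1+o(1)\}\log n/(2c_*)$ so that (\ref{eq:chi}) is at most $1/(2n)$ and $\sup_\cJ|\wh\sigma|\le n^{-1/2}$. Then $|\wh\sigma(0)|=n^{-\omega/2+o(1)}$. As $\omega<1$, (\ref{eq:sep}) gives the claim.

\medskip\noindent{\it Part (d).}
We modify the second type. Let $T_N=t_1$, and let $T_w=T^*$ for all $w<t_1$. The pair $(T^*,U)$ has the law (\ref{eq:pert}), with the values $t_2,\tau$ in place of $t_1,t_2$. Compare $\phi\equiv1$ with $\phi\equiv0$, and define $\sigma$ on $[1,2]$ by
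\[
u\,\sigma(du)=2^{-k-1}\sum_{j=0}^k(-1)^j\binom kj\delta_{1+j/k}(du).
\]
Then $\|\sigma\|\le1/2$, and both models lie in $\cP_{\rm bd}$ as before. They have the same $m_N$. Put
\[
\Sigma(\zeta)=\int ue^{-\zeta u}\sigma(du)=2^{-k-1}e^{-\zeta}(1-e^{-\zeta/k})^k .
\]

The observed laws differ only in the densities of $\{W=w',T=t_2\}$ and $\{W=w',T=\tau\}$ for $w'\le t_0$. These densities are at least $c$ when $\phi\equiv0$. They change by at most $M\Sigma(Rw'/t_0)\le M\{r_1/(2k)\}^k$. With $k=\lceil\log n/\log\log n\rceil$, the $\chi^2$ divergence is therefore $n^{-2+o(1)}$ or smaller.

On the other hand, $\pr(T_w>t\mid V=v)$ does not change, and $m_T(t-w,v,w)$ changes by at least $c$ times
\[
\sigma([1,2])=\int_0^\infty\Sigma(\zeta)\,d\zeta\ge2^{-k-1}e^{-k}(1-e^{-1})^k\ge M^{-k},
\]
where the first inequality restricts the integral to $\zeta\ge k$. This proves (d).\qed

\section{Relaxation of the index assumption}

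The identification of $m_N$ and $\Gamma$ holds under less than was assumed in Theorem~\ref{th:id}.

First, the two limits at time zero, and the supply curves of functions $\psi$ that vanish when $D=1$, involve only $(T_N,a)$. They suffice to determine the law of $T_N$ given $X$, while $E(T\mid X)$ and $\pr(D=1\mid X)$ are determined directly. So (\ref{eq:index}) is needed only for $(T_N,a)$, and survival after a transplant may depend on $X$ in any way.

Second, linearity of the index was used only to recover $V$ from (\ref{eq:lim1}). Let $V$ instead be any real measurable function of $X$, and suppose that $\lambda_0$ is one-to-one. Then (\ref{eq:lim1}) determines $V$ up to relabeling, and the rest of the proof of Theorem~\ref{th:id}(a) is unchanged. The density and differentiability requirements in I1 can then be dropped.

With these two changes, the result covers the mixed proportional hazards model of Abbring and van den Berg (2003), with lifetimes restricted at $\tau$, under three conditions. The baseline hazards are continuous and positive at zero. The frailties are independent of $X$ and have finite positive means. The two regression factors have a joint density. One takes $V$ to be the regression factor for untreated death, $r$ the factor for treatment, and $a$ the baseline treatment hazard times its frailty. For $m_N$ and $\Gamma$, neither proportional hazards for death nor frailties fixed over time are therefore needed.

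\end{document}
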